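\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SPreg}{\mathsf{SP}\text{-}\mathsf{Regret}}

\title{The Oracle Complexity of the Online Saddle Point Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online saddle point problem, two jointly controlled players face an arbitrary sequence of $T$ convex-concave games. They must keep their total payoff close to the value of the sum of the games, and the discrepancy is called SP-Regret. The known algorithms re-solve a game built from the entire history in every round, whereas online convex optimization needs one gradient per round. We determine, up to logarithmic factors, how many first-order oracle calls the problem requires, both in fixed dimension and in high dimension. For Lipschitz payoffs in dimension $d$, we attain the optimal $O(\sqrt T)$ SP-Regret with $\poly(d,\ln T)$ calls per round on average. In high dimension this is impossible: with $q$ calls per round the minimax SP-Regret is $\tilde\Theta(\sqrt T+T^{2/3}q^{-1/3})$, even for smooth payoffs. The algorithm rests on a general theorem about changing data. In fixed dimension, after an $\eps$ fraction of the terms of a nonsmooth convex-concave sum has changed, an $\eps$-optimal strategy can be restored with $\tilde O(1/\eps)$ amortized calls. This is the square root of the cost of solving the problem from scratch.
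\end{abstract}

\section{Introduction}

This paper is about the cost of solving the \emph{online saddle point} (OSP) problem of Rivera Cardoso, Wang and Xu \cite{cwx}. Two players under common control meet a sequence of zero-sum games, and they must act before each game is revealed. Their aim is to collect the payoff that the equilibrium of the aggregate game would have given them.

Formally, let $X\subset\R^{d_1}$ and $Y\subset\R^{d_2}$ be convex and compact. In round $t$ the players pick $(x_t,y_t)\in X\times Y$. They then gain access to a function $\EL_t(x,y)$, chosen by Nature, that is convex in $x$ and concave in $y$. Performance is measured by
\[
\SPreg(T)=\Bigl|\sum_{t=1}^T\EL_t(x_t,y_t)-\min_{x\in X}\max_{y\in Y}\sum_{t=1}^T\EL_t(x,y)\Bigr|.
\]

The OSP problem was proposed as a two-player counterpart of online convex optimization (OCO). Much of the usefulness of OCO comes from its low cost, since online gradient descent attains the optimal regret with one gradient per round \cite{zinkevich}. For the OSP problem, \cite{cwx} obtains almost the same rate, $O(\sqrt{T\ln T})$, at a very different price. In each round that algorithm computes the saddle point of a regularized sum of all past payoffs. Evaluating each of these sums just once takes $\Omega(T^2)$ oracle calls in total. Giving each player an OCO algorithm does not help, because \cite{cwx} also proves that sublinear regret for both individual players is incompatible with sublinear SP-Regret.

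The value of the aggregate game depends on the \emph{old} payoff functions at the \emph{current} equilibrium. That point may be far from anything the players tried when those functions were new. We therefore ask how often the past must be consulted. Can the OSP problem be solved almost as cheaply as OCO?

\subsection{Main Contributions}

We count first-order oracle calls, each of which may be addressed to any function revealed so far. The payoffs are $G$-Lipschitz, $X\times Y$ has diameter $D$, and $d=d_1+d_2$.

Our main result is an algorithm with SP-Regret $O(GD\sqrt T)$ that makes $T\cdot\poly(d,\ln T)$ calls in total (Theorem~\ref{thm:main}). It needs neither smoothness nor strong convexity, and it works with high probability against an adaptive adversary. In any fixed dimension, the OSP problem is therefore as cheap as OCO up to logarithmic factors.

We then show that a polynomial dependence on the dimension is unavoidable. When $d$ is at least a constant multiple of $\ln T$, regret $O(GD\sqrt T)$ requires $\Omega(\min\{d,\sqrt T\})$ calls per round (Theorem~\ref{thm:lower}). Together with a dimension-free algorithm (Theorem~\ref{thm:free}), this determines the whole trade-off in high dimension. With $q\ge4$ calls per round, the minimax SP-Regret is
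\[
GD\bigl(\sqrt T+T^{2/3}q^{-1/3}\bigr)
\]
up to a factor $O((\ln T)^{1/3})$. In particular, the budget of a few gradients per round that suffices for OCO yields only $T^{2/3}$ here.

The main result follows from a theorem that does not mention regret (Theorem~\ref{thm:track}). Suppose that the weights of a sum of convex-concave functions change $N$ times, each time by at most $\eps$. Solving each problem to accuracy $\eps$ by stochastic approximation takes order $N/\eps^2$ calls. We solve all of them with $\tilde O(1/\eps^2+N/\eps)$ calls, times $\poly(d)$. To our knowledge this is new even for convex minimization.

\section{Literature Review}

The OSP problem and the algorithms \textsf{SP-FTL} and \textsf{SP-RFTL} are due to \cite{cwx}, and matrix games are treated further in \cite{cawx}. Later work has largely turned to other performance measures that gradient methods can control, such as dynamic equilibrium regret and duality gaps \cite{zzlz,mengliu,vyas}. We know of no earlier algorithm that attains $\tilde O(\sqrt T)$ SP-Regret for general convex-concave payoffs with $T^{o(1)}$ calls per round. Nor do we know an oracle lower bound beyond the one inherited from OCO.

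A single Lipschitz stochastic saddle point problem has oracle complexity $\Theta(1/\eps^2)$ \cite{ny,njls}. Variance reduction lowers the cost of finite sums, for minimization \cite{svrg} and for saddle points \cite{bb,am}. Closest to Theorem~\ref{thm:track} is the work on continual finite-sum minimization \cite{continual}, which maintains minimizers of all prefixes of a smooth, strongly convex sum. A related scheme for sampling appears in \cite{lmv}. These methods use smoothness to bound the variance of a difference of gradients. In our setting gradients can jump, and a change of size $\eps$ can move the equilibrium across the whole domain.

We borrow several tools. The switching rule of Section~\ref{sec:reduction} is in the spirit of one-dimensional Blackwell approachability \cite{blackwell}. Lemma~\ref{lem:cut} is a form of the accuracy certificates of Nemirovski, Onn and Rothblum \cite{nor}. Algorithm~\ref{alg:fit} adapts the barycentric spanner construction of Awerbuch and Kleinberg \cite{ak}. Our schedule of estimates combines dyadic rebuilding \cite{bs} with multilevel Monte Carlo \cite{giles}. The lower bound uses hidden directions as in \cite{ny} and spiked random matrices as in \cite{ser}.

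\section{Preliminaries}

Let $Z=X\times Y$. After passing to affine hulls, we may assume that $X$ and $Y$ have nonempty interior. Once round $s$ has been played, an \emph{oracle call} $(s,z)$ with $z\in Z$ returns $\EL_s(z)$ and
\[
g_s(z)=[\nabla_x\EL_s(z);\,-\nabla_y\EL_s(z)],\qquad \Vert g_s(z)\Vert_2\le G.
\]
Here $\nabla_x$ is a subgradient and $\nabla_y$ is a supergradient. We call $g_s$ the \emph{field} of $\EL_s$. In our upper bounds Nature may choose $\EL_t$ with knowledge of the entire past, including the algorithm's past coin flips.

For the upper bounds we rescale so that $GD=1$. We also subtract from each $\EL_s$ its value at a fixed point of $Z$, which costs one call per round and leaves the SP-Regret unchanged. Then, for all $z=(x,y)$, $w=(x',y')$ and $w'$ in $Z$,
\begin{gather}
|\EL_s(z)|\le1,\qquad |\ip{g_s(z)}{w-w'}|\le1, \label{eq:bounded}\\
\EL_s(x,y')-\EL_s(x',y)\le\ip{g_s(z)}{z-w}. \label{eq:field}
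\end{gather}
Adding \eqref{eq:field} to the same inequality with $z$ and $w$ exchanged gives monotonicity:
\begin{equation}\label{eq:mono}
\ip{g_s(z)-g_s(w)}{z-w}\ge0.
\end{equation}

Let $F$ be convex-concave with field $g$, and let $K'\subseteq Z$ be a product of convex compact sets. If $(\bar x,\bar y)=\sum_j\lambda_jz_j$ is a convex combination of points of $K'$, then \eqref{eq:field} and Jensen's inequality bound its \emph{duality gap}:
\begin{equation}\label{eq:gap}
0\le\max_{(x',y')\in K'}\bigl[F(\bar x,y')-F(x',\bar y)\bigr]\le\max_{w\in K'}\sum_j\lambda_j\ip{g(z_j)}{z_j-w}.
\end{equation}
A cutting plane method makes expressions like the last one small.

\begin{lemma}\label{lem:cut}
Let $K'\subset\R^d$ be convex and compact, and let $0<r<\Gamma$. Suppose that each point $z_j\in K'$ we submit is answered by a vector $v_j$ with $|\ip{v_j}{w-w'}|\le\Gamma$ for all $w,w'\in K'$. After $O(d\ln(2\Gamma/r))$ submissions we can find convex weights $\lambda_j$ with $\max_{w\in K'}\sum_j\lambda_j\ip{v_j}{z_j-w}\le r$.
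\end{lemma}

\begin{proof}
Work in the affine hull of $K'$. Submit the centroid $z_j$ of what remains of $K'$, and discard the points $z$ with $\ip{v_j}{z-z_j}>0$. If $\ip{v_j}{\cdot}$ is constant on $K'$, we put all the weight on $j$ and stop. Otherwise at least a $1/e$ fraction of the remaining volume is discarded, by Gr\"unbaum's inequality \cite{grunbaum}.

After the stated number of steps, the remainder has smaller volume than $w+\frac r\Gamma(K'-w)$ for every $w\in K'$. Some point $\tilde w$ of that set was therefore discarded, say at step $j$, and so $\ip{v_j}{z_j-w}<\ip{v_j}{\tilde w-w}\le r$. Thus $\max_w\min_j\ip{v_j}{z_j-w}\le r$, and the minimax theorem provides the weights.
\end{proof}

Throughout, $\poly(\cdot)$ denotes a polynomial with absolute degree and coefficients. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

\section{From Approximate Equilibria to SP-Regret}\label{sec:reduction}

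\subsection{A Switching Algorithm}

We first show that a rough equilibrium of the aggregate game, computed from time to time, is enough. Write
\[
S_t=\sum_{s\le t}\EL_s,\qquad V_t=\min_x\max_yS_t(x,y),\qquad P_t=\sum_{s\le t}\EL_s(x_s,y_s).
\]
A \emph{report of accuracy $\Delta$} at time $t$ is a triple $(\hat x,\hat y,\hat V)$ such that
\[
\max_yS_t(\hat x,y)\le V_t+\Delta,\qquad\min_xS_t(x,\hat y)\ge V_t-\Delta,\qquad|\hat V-V_t|\le\Delta.
\]
Algorithm~\ref{alg:switch} requests a report every $b$ rounds. If the payoff is below the reported value, it freezes player 1 and lets player 2 learn. Otherwise it does the opposite. The gradient steps are projected and have size $D/(G\sqrt T)$, so the learning player has regret at most $GD\sqrt T=\sqrt T$ since the last restart \cite{zinkevich}.

\begin{algorithm}[tbh]
\caption{Saddle-Point Switching (\textsf{SP-Switch})}\label{alg:switch}
\begin{algorithmic}
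\STATE {\bfseries input:} block length $b$
\FOR{$t=0,b,2b,\dots$ with $t<T$}
\STATE Obtain a report $(\hat x,\hat y,\hat V)$. The mode is \emph{up} if $P_t<\hat V$ and \emph{down} otherwise.
\IF{$t=0$ or the mode has changed}
\STATE In mode up, freeze $x$ at $\hat x$ and restart online gradient ascent for $y$.
\STATE In mode down, freeze $y$ at $\hat y$ and restart online gradient descent for $x$.
\ENDIF
\STATE Play the next $\min\{b,T-t\}$ rounds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:switch}
If all reports have accuracy $\Delta$, then \textsf{SP-Switch} guarantees $|P_t-V_t|\le2\Delta+b+\sqrt T$ for all $t\le T$. Apart from the reports, it makes $2T$ oracle calls.
\end{theorem}

\begin{proof}
In each round there is one call at the played point and one for the normalization.

Let $e_t=P_t-V_t$. Both $\EL_t(x_t,y_t)$ and $V_t-V_{t-1}$ lie between $\min_Z\EL_t$ and $\max_Z\EL_t$, so $|e_t-e_{t-1}|\le1$. By symmetry, suppose that round $t$ is played in mode up. At the start of its block we had $e\le\Delta$, and hence $e_t\le\Delta+b$.

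Let $\tau<t$ be the time at which the current run of up blocks began, and let $\hat x$ be the strategy frozen then. Either $\tau=0$, or the mode chosen at time $\tau-b$ was down. In both cases $e_\tau\ge-\Delta-b$. Moreover,
\[
V_t\le\max_yS_\tau(\hat x,y)+\max_y\sum_{\tau<s\le t}\EL_s(\hat x,y)\le V_\tau+\Delta+(P_t-P_\tau)+\sqrt T.
\]
Therefore $e_t\ge e_\tau-\Delta-\sqrt T\ge-2\Delta-b-\sqrt T$.
\end{proof}

\subsection{A Dimension-Free Bound}

Computing each report from scratch gives our first guarantee. Section~\ref{sec:lower} shows that it is nearly optimal in high dimension.

\begin{theorem}\label{thm:free}
For every $Q\ge4T$ and $\gamma\in(0,1)$ there is an algorithm that makes at most $Q$ calls and, with probability at least $1-\gamma$, guarantees
\[
\SPreg(T)=O\Bigl(GD\sqrt T+GD\,T\bigl(\ln(2T/\gamma)/Q\bigr)^{1/3}\Bigr).
\]
\end{theorem}

\begin{proof}
The report at time $0$ is trivial. At time $t>0$ we use stochastic approximation \cite{njls}. Take $n$ projected steps of size $D/(G\sqrt n)$ along $-g_{s_j}(z_j)$, with each $s_j$ uniform in $\{1,\dots,t\}$. Then $\sum_j\ip{g_{s_j}(z_j)}{z_j-w}\le\sqrt n$ for all $w\in Z$.

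The errors $\zeta_j=\frac1t\sum_{s\le t}g_s(z_j)-g_{s_j}(z_j)$ are martingale differences of norm at most $2G$, and
\[
\sum_j\ip{\zeta_j}{z_j-w}\le\sum_j\ip{\zeta_j}{z_j-z_1}+D\Bigl\Vert\sum_j\zeta_j\Bigr\Vert_2.
\]
A sum of $n$ martingale differences of norm at most $1$ in a Hilbert space has norm above $r$ with probability at most $2e^{-r^2/(2n)}$ \cite{pinelis}. By \eqref{eq:gap}, taking $n=O((T/b)^2\ln(2T/\gamma))$ makes the duality gap of the average iterate $(\hat x,\hat y)$ for $S_t$ at most $b/2$, except with probability $\gamma/(2T)$. In that case $|S_t(\hat x,\hat y)-V_t|\le b/2$. By Hoeffding's inequality, as many further samples estimate $S_t(\hat x,\hat y)$ within $b/2$, with the same failure probability.

All reports thus have accuracy $b$, at a total cost of $O((T/b)^3\ln(2T/\gamma))$ calls. Choose $b=\lceil CT(\ln(2T/\gamma)/Q)^{1/3}\rceil$, with $C$ so large that this cost is at most $Q/2$, and apply Theorem~\ref{thm:switch}.
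\end{proof}

\section{Optimal SP-Regret with a Near-Linear Number of Calls}\label{sec:track}

Theorem~\ref{thm:free} needs about $T^{3/2}$ calls to reach regret $\sqrt T$. Our main result replaces the extra factor $\sqrt T$ by a polynomial in the dimension.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there is an algorithm that makes at most $T\cdot\poly(d,\ln(2T/\gamma))$ oracle calls and has the following guarantee. Against any adaptively chosen sequence of $G$-Lipschitz convex-concave payoffs, with probability at least $1-\gamma$,
\[
\SPreg(T)\le38\,GD\lceil\sqrt T\rceil.
\]
\end{theorem}

The reports will come from a more general statement. Consider any family of continuous convex-concave functions $\EL_s$ satisfying \eqref{eq:bounded} and \eqref{eq:field}. A \emph{weight vector} $\omega$ has finitely many nonzero entries, all positive, with sum at most $1$. It defines the game $F=\sum_s\omega_s\EL_s$, with field $g=\sum_s\omega_sg_s$. We write
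\[
\phi(x)=\max_{y\in Y}F(x,y),\qquad V=\min_{x\in X}\phi(x).
\]
Primes and subscripts on $\omega$ carry over to $F$, $\phi$ and $V$, and $g'$ is the field of $F'$.

\begin{theorem}\label{thm:track}
Let $\eps,\gamma\in(0,1]$ and $N\ge1$. Weight vectors $\omega_0,\dots,\omega_N$ with $\Vert\omega_k-\omega_{k-1}\Vert_1\le\eps$ are revealed one at a time by an adaptive adversary. There is an algorithm that outputs a point $\hat x_k$ after seeing $\omega_k$, such that with probability at least $1-\gamma$ we have $\phi_k(\hat x_k)\le\min_X\phi_k+\eps$ for all $k$. Its total number of oracle calls is at most
\[
\Bigl(\frac1{\eps^2}+\frac N\eps\Bigr)\cdot\poly\Bigl(d,\ln\frac{2N}{\eps\gamma}\Bigr).
\]
\end{theorem}

The weights may decrease, so the theorem also covers deletions and sliding windows. When $Y$ is a point, it is a statement about convex minimization.

The proof rests on the observation that the quantity in \eqref{eq:mono} is nonnegative and bounded for every $s$. Its variance over a random $s$ is therefore at most a constant times its mean, and near an equilibrium that mean is small. The rest of the field can be noisy, but it is described by a form that is affine in each of two arguments. Such a form has only $O(d^2)$ coefficients, and it can be passed from one problem to the next.

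We first describe the regions on which this works. We then show how to solve games on such a region, and how to use these solutions to find the next region. We use the constants
\[
\kappa=400d,\qquad\rho=26\kappa^2,\qquad\sigma=\frac1{832\kappa},\qquad\Theta=\frac{d\rho}\sigma,\qquad\Lambda=1+8d\rho^2.
\]

\subsection{Frames}

A \emph{box} is a set $\{o+\sum_it_ia_i:|t_i|\le1\}$, where the axes $a_i$ form a basis. It defines the norm $\Vert\sum_it_ia_i\Vert=\max_i|t_i|$, and its $r$-dilate is $\{w:\Vert w-o\Vert\le r\}$.

A box \emph{fits} a convex function $f$ at scale $\delta$ if the box lies in the set $\{f\le\min f+\delta\}$ and its $\kappa$-dilate contains that set. In this case, for every $r\ge1$,
\begin{equation}\label{eq:growth}
f(w)\le\min f+r\delta\quad\Longrightarrow\quad\Vert w-o\Vert\le2r\kappa.
\end{equation}
Indeed, let $w^*$ be a minimizer. Both $w^*$ and $\tilde w=w^*+(w-w^*)/r$ lie in the $\kappa$-dilate, and $w-o=r(\tilde w-o)-(r-1)(w^*-o)$.

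An \emph{$(F,\delta)$-frame} consists of two boxes:
\begin{itemize}
\item an $x$-box in $X$, with center $x_0$, that fits $\phi$ at scale $\delta$;
\item a $y$-box in $Y$, with center $y_0$, that fits $-F(x_0,\cdot)$ at scale $\delta$.
\end{itemize}
The second box describes all good \emph{responses} to $x_0$. This set can be much larger than the set of near-optimal strategies of player 2.

The product of the two boxes is a box with center $z_0=(x_0,y_0)$ and axes $a_1,\dots,a_d$. The frame's \emph{anchors} are $u_0=z_0$ and $u_i=z_0+a_i/2$ for $1\le i\le d$. Its \emph{region} is
\[
K=K_X\times K_Y=\{z\in Z:\Vert z-z_0\Vert\le\rho\}.
\]

\begin{lemma}\label{lem:flat}
Suppose that a box with center $x_0$ fits $\phi$ at scale $\delta$, and that $F(x_0,y)\ge V-\delta$. Then
\begin{equation}\label{eq:extrapolate}
F(x,y)\ge V-\delta-2\delta\Vert x-x_0\Vert\qquad\text{for all }x\in X.
\end{equation}
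Moreover, the anchors of an $(F,\delta)$-frame satisfy $|\ip{g(u_i)}{v}|\le8\delta\Vert v\Vert$ for all $v\in\R^d$.
\end{lemma}

\begin{proof}
Let $r=\Vert x-x_0\Vert>0$ and $x^-=x_0-(x-x_0)/r$. The point $x^-$ is in the box, so $F(x^-,y)\le V+\delta$. Convexity gives $F(x,y)\ge(1+r)F(x_0,y)-rF(x^-,y)$, which implies \eqref{eq:extrapolate}.

In a frame, every $y$ in the $y$-box has $F(x_0,y)\ge\phi(x_0)-\delta\ge V-\delta$. Hence $V-3\delta\le F\le V+\delta$ on the product box. If $\Vert v\Vert=1/2$, then $u_i\pm v$ lie in that box, and \eqref{eq:field} gives $\pm\ip{g(u_i)}v\ge-4\delta$.
\end{proof}

The next lemma says that later and finer frames stay within the region of an earlier frame. It is important that the bound does not depend on the ratio of the two scales.

\begin{lemma}\label{lem:nest}
Fix an $(F,\delta)$-frame. Let $\Vert F'-F\Vert_\infty\le\delta$ and $0<\delta'\le\delta$.
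\begin{enumerate}
\item[(a)] If $\phi'(x)\le V'+\delta'$, then $\Vert x-x_0\Vert\le6\kappa$.
\item[(b)] If a box with center $x_0'$ fits $\phi'$ at scale $\delta'$, and $F'(x_0',y)\ge V'-\delta'$, then $\Vert y-y_0\Vert\le\rho$.
\end{enumerate}
In particular, the product box of any $(F',\delta')$-frame lies in $K$.
\end{lemma}

\begin{proof}
We have $|\phi-\phi'|\le\delta$ and $|V-V'|\le\delta$. In (a) this gives $\phi(x)\le V+3\delta$, and \eqref{eq:growth} applies.

For (b), let $\Vert\cdot\Vert'$ be the norm of the new box. Since $\phi'(x_0)\le V'+3\delta$, \eqref{eq:growth} gives $\Vert x_0-x_0'\Vert'\le6\kappa\delta/\delta'$. Applying \eqref{eq:extrapolate} to $F'$, we obtain $F'(x_0,y)\ge V'-\delta'-12\kappa\delta$. Therefore
\[
\phi(x_0)-F(x_0,y)\le(4+12\kappa)\delta\le13\kappa\delta.
\]
Now \eqref{eq:growth} for the old $y$-box gives $\Vert y-y_0\Vert\le26\kappa^2=\rho$.
\end{proof}

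\subsection{Estimating the Field}

In this subsection and the next, we fix an $(F,\delta)$-frame with $\eps\le\delta\le4$, and a second weight vector $\omega'$ with $\Vert\omega'-\omega\Vert_1\le\delta$. By \eqref{eq:bounded}, $\Vert F'-F\Vert_\infty\le\delta$.

Let $c_0(w),\dots,c_d(w)$ be the barycentric coordinates of $w\in\R^d$ with respect to the anchors. They are affine in $w$, and
\begin{equation}\label{eq:bary}
\sum_ic_i(w)=1,\qquad\sum_ic_i(w)u_i=w,\qquad\sum_i|c_i(w)|\le1+4d\Vert w-z_0\Vert.
\end{equation}
Define
\[
B(z,w)=\sum_ic_i(w)\ip{g(u_i)}{z-u_i},\qquad M(u,z)=\ip{g'(z)-g(u)}{z-u}.
\]
We call $B$ the \emph{form} of the frame. It is affine in each argument. The first two identities in \eqref{eq:bary} give, for $z\in Z$ and $w\in\R^d$,
\begin{equation}\label{eq:key}
\ip{g'(z)}{z-w}=B(z,w)+\sum_ic_i(w)M(u_i,z).
\end{equation}
Once $B$ is known, the new field at any point is thus determined by $d+1$ values of $M$. These values are cheap to estimate.

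\begin{lemma}\label{lem:sample}
Let $u,z\in Z$, $\eta\in(0,1]$ and $\ell\ge1$. Then $M(u,z)\ge-\delta$. With $O(\ell/(\eta^2\delta))$ calls we can compute $\hat M\in[-2,2]$ such that, with probability at least $1-2e^{-\ell}$,
\[
|\hat M-M(u,z)|\le\eta\bigl(M(u,z)+2\delta\bigr).
\]
\end{lemma}

\begin{proof}
Draw an index $s$ with probability $(\omega_s+\omega_s')/2$ and set
\[
\xi=\frac{2\ip{\omega_s'g_s(z)-\omega_sg_s(u)}{z-u}}{\omega_s+\omega'_s}.
\]
With the leftover probability, set $\xi=0$. Writing $M=M(u,z)$, we have $\E\xi=M$ and $|\xi|\le2$.

The inner product in the numerator equals
\[
\omega_s\ip{g_s(z)-g_s(u)}{z-u}+(\omega_s'-\omega_s)\ip{g_s(z)}{z-u}.
\]
By \eqref{eq:mono} and \eqref{eq:bounded}, this is at least $-|\omega'_s-\omega_s|$. So the negative part of $\xi$ has mean at most $\delta$. Hence $M\ge-\delta$ and $\E\xi^2\le2\E|\xi|\le2(M+2\delta)$.

By Bernstein's inequality, the average of $n$ copies of $\xi$ has error at most $2\sqrt{(M+2\delta)\ell/n}+3\ell/n$ with the stated probability. Since $M+2\delta\ge\delta$, it suffices to take $n=\lceil25\ell/(\eta^2\delta)\rceil$.
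\end{proof}

The error in Lemma~\ref{lem:sample} is relative, so it can be large at some points. We now show that the cutting plane method tolerates such errors.

A product $K'\subseteq K$ of convex compact sets is \emph{admissible} if, for each anchor $u_i$, there are $\beta_i\in[1,2\kappa]$ and $w_i\in K'$ with
\begin{equation}\label{eq:adm}
\ip{g'(z)}{z-u_i}\le\kappa\delta+\beta_i\ip{g'(z)}{z-w_i}\qquad\text{for all }z\in K'.
\end{equation}
The algorithm need not know $\beta_i$ or $w_i$. The region $K$ is admissible, with $\beta_i=1$ and $w_i=u_i$. A \emph{tilt} is an affine function of $x$ alone, or of $y$ alone, whose oscillation on $K$ is at most $\Theta\delta$.

\begin{lemma}\label{lem:solve}
Suppose that we know a form $\hat B$, affine in each argument, with $|\hat B-B|\le\delta/1000$ on $K\times K$. For any admissible $K'$ and any tilt $\tau$, we can find a point with duality gap at most $\delta/64$ for the game $F'+\tau$ on $K'$. The procedure uses $\poly(d,\ln(2/\eps))$ estimates from Lemma~\ref{lem:sample}, each with $1/\eta=\poly(d)$. It is correct whenever these estimates are.
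\end{lemma}

\begin{proof}
Let $h$ be the constant field of $\tau$, and let $\eta=1/(4000\Lambda(d+1)\kappa\Theta)$. Given $z\in K'$, estimate each $M(u_i,z)$ by $\hat M_i$ and form the affine function
\[
\theta_z(w)=\hat B(z,w)+\sum_ic_i(w)\hat M_i.
\]
Define the vector $\hat g(z)$ by $\ip{\hat g(z)}{z-w}=\theta_z(w)-\theta_z(z)$. By \eqref{eq:key} and \eqref{eq:bary}, for all $w\in K$,
\begin{equation}\label{eq:relerr}
|\ip{\hat g(z)-g'(z)}{z-w}|\le\frac\delta{500}+2\Lambda\eta\sum_i\bigl(M(u_i,z)+2\delta\bigr).
\end{equation}

Apply Lemma~\ref{lem:cut} on $K'$ with $v_j=\hat g(z_j)+h$ and $r=\delta/500$. We may take $\Gamma=\poly(d)$, because $|\theta_z|\le3\Lambda+1$ on $K$. With the resulting weights, let
\[
R=\max_{w\in K'}\sum_j\lambda_j\ip{g'(z_j)+h}{z_j-w}\ge0.
\]
Lemma~\ref{lem:flat} gives $|\ip{g(u_i)}{z_j-u_i}|\le16\rho\delta$. Together with \eqref{eq:adm}, this shows that for each $i$,
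\[
\sum_j\lambda_j\bigl(M(u_i,z_j)+2\delta\bigr)\le2\kappa(R+\Theta\delta)+(\kappa+16\rho+2)\delta\le2\kappa(R+2\Theta\delta).
\]
Averaging \eqref{eq:relerr} with the weights $\lambda_j$ now yields
\[
R\le\frac\delta{500}+\frac\delta{500}+4\Lambda\eta(d+1)\kappa(R+2\Theta\delta)\le\frac{3\delta}{500}+\frac R{1000}.
\]
So $R\le\delta/64$. By \eqref{eq:gap}, the point $\sum_j\lambda_jz_j$ has the required duality gap.
\end{proof}

\subsection{Building the Next Frame}

Algorithm~\ref{alg:fit} finds a box for a convex function $f$ on $K_X$ or on $K_Y$. It accesses $f$ only through approximate minimization. In the algorithm, ``minimizer'' means a point of the domain that is optimal within $\delta/64$, and $p_i(v)$ is the $i$-th coordinate of $v$ in the current basis $e_1,\dots,e_{d'}$.

\begin{algorithm}[tbh]
\caption{Fitting a Box (\textsf{Fit})}\label{alg:fit}
\begin{algorithmic}
\STATE {\bfseries input:} $f$, and the old box in the same variable, with center $o$ and axes $a_1,\dots,a_{d'}$
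\STATE $v\gets$ a minimizer of $f$;\quad $v_0\gets(1-\sigma)v+\sigma o$;\quad $e_i\gets\sigma a_i$ for all $i$
\LOOP
\IF{$|p_i(\sigma a_j)|>2$ for some $i,j$}
\STATE $e_i\gets\sigma a_j$ for one such pair
\ELSE
\STATE For each $i$ and each sign $\varsigma$, find a minimizer $w_{i,\varsigma}$ of $f(w)-\varsigma\frac\delta{32}p_i(w-v_0)$.
\IF{$\varsigma p_i(w_{i,\varsigma}-v_0)\ge2$ for some $i,\varsigma$}
\STATE $e_i\gets2(w_{i,\varsigma}-v_0)/|p_i(w_{i,\varsigma}-v_0)|$ for one such pair
\ELSE
\STATE {\bfseries return} the box with center $v_0+\frac1{2d'}\sum_ie_i$ and axes $\frac1{2d'}e_i$
\ENDIF
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:fit}
Let $f^*=\min f$, and suppose that $f\le f^*+13\kappa\delta$ on the old box. Then \textsf{Fit} stops after $\poly(d)$ minimizations, and every affine term it adds to $f$ is a tilt. The returned box lies in $\{f\le f^*+\delta/8\}$, and its $(\kappa/2)$-dilate contains $\{f\le f^*+3\delta\}$.
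\end{lemma}

\begin{proof}
We claim that $v_0$ and all points $v_0+e_i$ always lie in $\{f\le f^*+\delta/8\}$. By convexity and the choice of $\sigma$, we have $f\le f^*+\delta/32$ at $v_0$ and at each $v_0+\sigma a_j$. This covers the initialization and the first kind of replacement.

In the second kind, the new point lies on the segment from $v_0$ to $w_{i,\varsigma}$. The tilted function is at most $f(v_0)+\delta/64$ at both ends, and hence on the whole segment. At the new point $\varsigma p_i=2$, so there $f\le f(v_0)+\delta/64+\delta/16\le f^*+\delta/8$. This proves the claim. The returned box lies in the simplex spanned by $v_0$ and the points $v_0+e_i$, which gives the first inclusion.

Measured in the old axes, $|\det(e_1,\dots,e_{d'})|$ starts at $\sigma^{d'}$ and never exceeds $(2d\rho)^{d'}$. It at least doubles with each replacement, so there are at most $d\log_2(2d\rho/\sigma)$ replacements.

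Whenever a tilted problem is solved, $|p_i(a_j)|\le2/\sigma$ for all $i,j$. The added term therefore has oscillation at most $\frac\delta{32}\cdot4d\rho/\sigma\le\Theta\delta$.

At termination, for all $w$, $i$ and $\varsigma$,
\[
f(w)-\varsigma\tfrac\delta{32}p_i(w-v_0)\ge f^*-\tfrac\delta{16}-\tfrac\delta{64}.
\]
Thus $f(w)\le f^*+3\delta$ implies $|p_i(w-v_0)|\le99$ for all $i$. Such a $w$ lies in the $(198d'+1)$-dilate of the returned box, and $198d'+1\le\kappa/2$.
\end{proof}

\begin{lemma}\label{lem:next}
Given $\hat B$ as in Lemma~\ref{lem:solve}, we can construct an $(F',\delta/2)$-frame with $\poly(d)$ applications of that lemma. Its anchors $u_j'$ satisfy $M(u_i,u_j')+2\delta\le30\rho\delta$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $(x^*,y^*)$ be a saddle point of $F'$ on $Z$. We have $\Vert x^*-x_0\Vert\le6\kappa$ by Lemma~\ref{lem:nest}(a). Since $F'(x_0,y^*)\ge V'$, we also have $\phi(x_0)-F(x_0,y^*)\le3\delta$, so $\Vert y^*-y_0\Vert\le6\kappa$ by \eqref{eq:growth}. Hence $(x^*,y^*)\in K$.

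\emph{The new $x$-box.} Let $f(x)=\max_{y\in K_Y}F'(x,y)$ on $K_X$. Its minimum is $V'$, and $f\le\phi'\le V'+3\delta$ on the old $x$-box. Run \textsf{Fit} on $f$, obtaining the minimizers from Lemma~\ref{lem:solve} with $K'=K$. The new $x$-box is the image of the returned box under the map $x\mapsto\frac78x+\frac18x_0$. Denote its center by $x_0'$ and its norm by $\Vert\cdot\Vert'$.

Take a point $x'=\frac78x+\frac18x_0$ of the new box, so that $f(x)\le V'+\delta/8$. For $y\in K_Y$, convexity gives $F'(x',y)\le V'+\delta/2$.

For $y\in Y\setminus K_Y$, the segment from $y^*$ to $y$ contains a point $\tilde y$ with $\Vert\tilde y-y_0\Vert=\rho$. By \eqref{eq:growth} with $r=6$, we have $F(x_0,\tilde y)<\phi(x_0)-6\delta$, and so $F'(x_0,\tilde y)<V'-3\delta$. It follows that
\[
F'(x',\tilde y)<\tfrac78\bigl(V'+\tfrac\delta8\bigr)+\tfrac18(V'-3\delta)<V'\le F'(x',y^*).
\]
Concavity along the segment gives $F'(x',y)<V'$. Hence $\phi'\le V'+\delta/2$ on the new box.

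Conversely, the $(\kappa/2)$-dilate of the box returned by \textsf{Fit} contains $x_0$ and every $x\in K_X$ with $f(x)\le V'+3\delta$. Every such $x$ therefore satisfies
\begin{equation}\label{eq:oldinnew}
\Vert x-x_0'\Vert'\le\tfrac87\bigl(\tfrac\kappa2+\tfrac\kappa{16}\bigr)\le\kappa.
\end{equation}
This applies to the old $x$-box. By Lemma~\ref{lem:nest}(a) it also applies to all of $\{\phi'\le V'+\delta/2\}$. So the new box fits $\phi'$ at scale $\delta/2$.

\emph{The new $y$-box.} We first check that $K'=\{x_0'\}\times K_Y$ is admissible. Let $z=(x_0',y)\in K'$, write $g'(z)=[g^x;g^y]$, and let $u=(u^x,u^y)$ be an old anchor. By \eqref{eq:oldinnew}, the point $x^+=x_0'+(x_0'-u^x)/\kappa$ lies in the new $x$-box. Thus $F'(x^+,y)\le V'+\delta\le F'(x_0',y^*)+\delta$. Two applications of \eqref{eq:field} give
\[
\tfrac1\kappa\ip{g^x}{x_0'-u^x}\le F'(x^+,y)-F'(x_0',y)\le\delta+\ip{g^y}{y-y^*}.
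\]
So \eqref{eq:adm} holds with $\beta=1+\kappa$ and $w=\bigl(x_0',(u^y+\kappa y^*)/(1+\kappa)\bigr)$.

Now let $f(y)=-F'(x_0',y)$. By Lemma~\ref{lem:nest}(b), its $(\delta/2)$-sublevel set in $Y$ lies in $K_Y$. On the old $y$-box, \eqref{eq:extrapolate} and $\Vert x_0'-x_0\Vert\le6\kappa$ give $F'(x_0',y)\ge V-(12\kappa+2)\delta$. Since $\phi'(x_0')\le V+\frac32\delta$, we get $f\le\min f+13\kappa\delta$ on that box. Therefore \textsf{Fit}, run on $K_Y$, returns a box that fits $f$ at scale $\delta/2$ on all of $Y$.

\emph{The anchors.} By \eqref{eq:growth} with $r=26\kappa$, the old $y$-box lies in the $2\rho$-dilate of the new one. Together with \eqref{eq:oldinnew}, this gives $\Vert u_j'-u_i\Vert'\le2\rho+1$. Lemma~\ref{lem:nest} gives $\Vert u_j'-u_i\Vert\le\rho+1$. Applying Lemma~\ref{lem:flat} to both frames, we obtain
\[
M(u_i,u_j')\le4\delta(2\rho+1)+8\delta(\rho+1)\le28\rho\delta.\qedhere
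\]
\end{proof}

It remains to obtain the form $B'$ of the new frame. Let $c_j'$ be its barycentric coordinates. Apply \eqref{eq:key} to the pair $(u_j',z)$, multiply by $-c_j'(w)$, and sum over $j$. Since $B$ is affine in its first argument, we find that for all $z,w\in\R^d$,
\begin{equation}\label{eq:handoff}
B'(z,w)=-B(w,z)-\sum_{i,j}c_i(z)\,c_j'(w)\,M(u_i,u_j').
\end{equation}
The old form enters with coefficient $-1$. Estimation errors therefore add up along a chain of frames, and they are never amplified.

\subsection{Proofs of Theorems~\ref{thm:track} and~\ref{thm:main}}

Let $H$ be the least integer with $2^H\eps\ge2$. Set $\delta_l=2^{H-l}\eps$ for $0\le l\le H$, so that $\delta_0\in[2,4)$ and $\delta_H=\eps$.

A \emph{node} is a pair $(l,k)$ with $0\le k\le N$ and $k$ divisible by $2^{H-l}$. For $l\ge1$, its parent is the node $(l-1,k')$ with the largest $k'\le k$. Every ancestor $(l',k')$ of $(l,k)$ satisfies
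\begin{equation}\label{eq:ancestor}
\Vert\omega_k-\omega_{k'}\Vert_1\le(k-k')\eps\le\delta_{l'}.
\end{equation}
Node $(l,k)$ will hold an $(F_k,\delta_l)$-frame and an estimate $\hat B$ of its form. Let $\alpha=\eps/(1000(H+1)\Lambda^2)$.

At level $0$ we always use the same frame. Take a simplex of maximum volume in $X$, with vertices $v_0$ and $v_0+e_i$, and form a box as in the last line of \textsf{Fit}. By maximality, $|p_i(x-v_0)|\le1$ on $X$, so the $\kappa$-dilate of the box contains $X$. Do the same for $Y$. As $|F_k|\le1$ and $\delta_0\ge2$, these two boxes form an $(F_k,\delta_0)$-frame for every $k$. Its form is
\begin{equation}\label{eq:root}
B(z,w)=\sum_{i,j}c_i(z)\,c_j(w)\,\ip{g(u_j)}{u_i-u_j}.
\end{equation}

\begin{algorithm}[tbh]
\caption{Tracking a Changing Game (\textsf{Track})}\label{alg:track}
\begin{algorithmic}
\FOR{$k=0,\dots,N$}
\STATE Receive $\omega_k$.
\FOR{each node $(l,k)$, in increasing order of $l$}
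\IF{$l=0$}
\STATE Use the fixed frame. Estimate the inner products in \eqref{eq:root} within $\alpha$ by sampling $s$ according to $\omega_k$.
\ELSE
\STATE Build the frame from the parent's frame and $\hat B$, using Lemma~\ref{lem:next}.
\STATE Estimate each $M(u_i,u_j')$ by Lemma~\ref{lem:sample}, with $\eta=\alpha/(30\rho\delta_{l-1})$.
\STATE Substitute these estimates and the parent's $\hat B$ into \eqref{eq:handoff} to get the new $\hat B$.
\ENDIF
\ENDFOR
\STATE Output the center $\hat x_k$ of the $x$-box of node $(H,k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
We use Algorithm~\ref{alg:track}. Suppose first that every estimate meets its guarantee. We show by induction on the level that each node holds a valid frame, and that $|\hat B-B|\le\eps/1000$ on $K\times K$, where $K$ is the node's region.

Validity at level $0$ was noted above. At higher levels it follows from the induction hypothesis, \eqref{eq:ancestor} and Lemma~\ref{lem:next}. That lemma also shows that the estimates of $M(u_i,u_j')$ have error at most $\alpha$.

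By \eqref{eq:ancestor} and Lemma~\ref{lem:nest}, the node's product box lies in the $\rho$-dilate of the product box of each ancestor. Since boxes are symmetric, the node's region lies in the $(\rho+\rho^2)$-dilate. By \eqref{eq:bary}, the barycentric coordinates of the node and of all its ancestors therefore have $\ell_1$ norm at most $\Lambda$ on $K$.

Now unroll \eqref{eq:handoff} down to \eqref{eq:root}. This expresses $\hat B-B$ as a signed sum of at most $H+1$ terms. Up to exchanging $z$ and $w$, each term has the shape $\sum_{i,j}c_i(z)c_j'(w)\chi_{ij}$, where $|\chi_{ij}|\le\alpha$ and $c,c'$ are among those coordinate systems. Hence $|\hat B-B|\le(H+1)\Lambda^2\alpha=\eps/1000$ on $K\times K$. This completes the induction.

The $x$-box of node $(H,k)$ fits $\phi_k$ at scale $\eps$, so its center is $\eps$-optimal.

We turn to the failure probability. There are at most $2N+H+1$ nodes, and each uses $\poly(d,\ln(2/\eps))$ estimates. Every estimate uses fresh samples, drawn after its arguments and weights have been fixed. Its guarantee thus holds conditionally on the past, whatever the adversary has seen. At level $0$ the guarantee comes from Hoeffding's inequality, with $O(\ell/\alpha^2)$ samples. A suitable $\ell=O(\ln(2dN/(\eps\gamma)))$ makes the probability of any failure at most $\gamma$.

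Finally we count calls, omitting factors $\poly(d,\ell)$. At a node of level $l\ge1$, building the frame costs $1/\delta_l\le\delta_l/\eps^2$ calls, and estimating the terms of \eqref{eq:handoff} costs $\delta_l/\eps^2$. A node of level $0$ costs $1/\eps^2$. Level $l$ has at most $1+N\eps/\delta_l$ nodes, so the total is at most
\[
\sum_{l=0}^H\Bigl(1+\frac{N\eps}{\delta_l}\Bigr)\frac{\delta_l}{\eps^2}\le(H+1)\Bigl(\frac4{\eps^2}+\frac N\eps\Bigr).
\]
If a failed estimate would cause the algorithm to exceed its budget, it stops calling the oracle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run \textsf{SP-Switch} with $b=\lceil\sqrt T\rceil$. Let $\eps=b/T$, and let $\omega_k$ put weight $1/T$ on each of the first $kb$ rounds, for $k\le N=\lfloor T/b\rfloor$. Theorem~\ref{thm:track} then costs $T\cdot\poly(d,\ln(2T/\gamma))$ calls. We use it twice, with failure probability $\gamma/2$ each time.

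The first copy runs on the functions $-\EL_s$, with the roles of the players exchanged. It supplies $\hat y$ with accuracy $b$.

The second copy supplies $\hat x$ and $\hat V$ together. Translate $Y$ so that it contains $0$. Give player 1 the set $X\times[-1,1]$, and give player 2 the convex set $\{(\beta y,\beta):y\in Y,\ \frac12\le\beta\le\frac32\}$. Define
\[
\tilde\EL_s\bigl((x,v),(\beta y,\beta)\bigr)=\tfrac19\bigl[\beta\EL_s(x,y)+(1-\beta)v\bigr].
\]
This function is convex-concave, because the perspective of a concave function is concave. One call to $\EL_s$ at $(x,y)$ gives its subgradient $\frac19[\beta\nabla_x\EL_s;\,1-\beta]$ and its supergradient $\frac19[\nabla_y\EL_s;\,\EL_s-\ip{\nabla_y\EL_s}y-v]$. These four blocks contribute at most $\frac19(\frac32+1+3+3)<1$ to the inner product in \eqref{eq:bounded}, and $|\tilde\EL_s|\le1$. So Theorem~\ref{thm:track} applies in dimension $d+2$.

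At time $t=kb$, write $\Phi(x)=\max_yS_t(x,y)$. In the lifted game, the worst-case payoff of $(x,v)$ is
\[
\frac1{9T}\Bigl[\Phi(x)+\tfrac12|\Phi(x)-tv|\Bigr].
\]
Its minimum is $V_t/(9T)$, since $|V_t|\le t$. The output $(\hat x,\hat v)$ therefore satisfies
\[
\Phi(\hat x)-V_t+\tfrac12|\Phi(\hat x)-t\hat v|\le9b.
\]
With $\hat V=t\hat v$ we obtain a report of accuracy $18b$. Theorem~\ref{thm:switch} now bounds the SP-Regret by $37b+\sqrt T\le38b$.
\end{proof}

\begin{remark}[Computational Complexity]
Our theorems count oracle calls. The counts are amortized over the rounds, and all past functions remain available. The degree of the polynomial in $d$ is large, and we have not tried to reduce it. Centroids were used in Lemma~\ref{lem:cut} for brevity; the ellipsoid method with certificates \cite{nor} is an efficient substitute.
\end{remark}

\section{A Lower Bound in High Dimension}\label{sec:lower}

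One might hope to combine the near-linear cost of Theorem~\ref{thm:main} with the dimension-free guarantee of Theorem~\ref{thm:free}, as online gradient descent does for OCO. This cannot be done.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $T\ge C$, $n\ge C\ln T$ and $Q\ge1$. Let $X$ be the Euclidean unit ball and $Y$ the probability simplex, both in $\R^n$. For every randomized algorithm that makes at most $Q$ calls, there is a fixed sequence of $G$-Lipschitz convex-concave payoffs, with $CG$-Lipschitz gradients, on which
\[
\E[\SPreg(T)]\ge c\,GD\Bigl(\sqrt T+T\min\bigl\{Q^{-1/3},\sqrt{n/Q}\bigr\}\Bigr).
\]
\end{theorem}

\begin{corollary}
For large $T$, $n\ge\sqrt T$ and $q\ge4$, the minimax expected SP-Regret on these sets with $qT$ calls is at least $\Omega\bigl(GD(\sqrt T+T^{2/3}q^{-1/3})\bigr)$ and at most $O\bigl(GD(\sqrt T+T^{2/3}q^{-1/3}\ln^{1/3}T)\bigr)$.
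\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:free} with $\gamma=1/T$. For the lower bound let $Q=qT$. If $Q\le T^{3/2}$, then $\sqrt{n/Q}\ge Q^{-1/3}$. Otherwise $TQ^{-1/3}\le\sqrt T$.
\end{proof}

We outline the construction before giving the proof. The first half of the sequence hides directions $u_1,\dots,u_n$ in the columns of noisy bilinear games. The second half consists of short tests. In test $k$, Nature makes column $k$ dominant, which moves the equilibrium strategy of player 1 towards $u_k$. Nature then adds a function that vanishes unless $x$ is correlated with $u_k$. The value rises, and the players can follow it only by finding $u_k$. Each oracle call reveals very little about the hidden directions, and the costs of the different tests add up.

\subsection{Proof of the Lower Bound}

We use three standard facts \cite{vershynin}.
\begin{itemize}
\item An $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries has operator norm above $3$ with probability at most $e^{-n/2}$.
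\item An $n\times n$ matrix $U$ with independent uniform $\pm1/\sqrt n$ entries has $\E\Vert U\Vert_{\rm op}^2\le C_0$, an absolute constant.
\item A column $u$ of $U$ satisfies $\Pr[\ip ux>1/2]\le e^{-n/8}$ for every fixed $x$ in the unit ball.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $D=\sqrt6$, and by scaling we may take $G$ to be a sufficiently large absolute constant. Let $R$ be the supremum of the algorithm's expected SP-Regret over the sequences allowed in the theorem. Any such sequence can be cut off at time $t$ and continued with zero functions. Therefore
\begin{equation}\label{eq:prefix}
\E|P_t-V_t|\le R\qquad\text{for all }t\le T.
\end{equation}
Payoffs $\pm x_1$ with independent uniform signs give $\E P_T=0$ and $\E V_T=-\Omega(\sqrt T)$. So $R=\Omega(\sqrt T)$, and $b=\lceil\max\{R,\sqrt T\}\rceil$ is $O(R)$.

If $b>T/700$ or $Q>T^2$, the theorem follows at once. Otherwise let $m=\min\{n,\lfloor T/(700b)\rfloor\}\ge1$. We will show that
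\begin{equation}\label{eq:goal}
Q=\Omega(mT^2/b^2).
\end{equation}
This gives $b=\Omega(T\min\{\sqrt{n/Q},Q^{-1/3}\})$, which proves the theorem.

\emph{The instance.} Let $U$ be as above, with columns $u_1,\dots,u_n$. Let $T_0=\lceil T/2\rceil$ and $a=64b/T_0<1$. For $s\le T_0$ set
\[
\EL_s(x,y)=x^\top A_sy,\qquad A_s=W_s-aU,
\]
where the matrices $W_s$ have independent $\mathcal N(0,1/n)$ entries. Let $\psi(r)=\max\{r-\frac12,0\}^2$. Then come the tests $k=1,\dots,m$, each made of three stages:
\begin{enumerate}
\item $134b$ rounds with payoff $y_k$;
\item $64b$ rounds with payoff $\psi(\ip{u_k}x)$;
\item $134b$ rounds with payoff $-y_k$.
\end{enumerate}
The tests fit in the horizon, and the remaining payoffs are zero.

Call the instance \emph{good} if $\Vert W_s\Vert_{\rm op}\le3$ for all $s$, $\Vert\sum_sW_s\Vert_{\rm op}\le3\sqrt{T_0}$, $\Vert U\Vert_{\rm op}^2\le16C_0$, and $\ip{u_k}{u_l}\le\frac12$ for all distinct $k,l\le m$. Since $n\ge C\ln T$, the instance is good with probability at least $3/4$. Good instances satisfy the regularity conditions of the theorem. On other inputs we let the algorithm act arbitrarily, with at most $Q$ calls.

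\emph{Small regret forces many discoveries.} Say that $k$ is \emph{found} if some played or queried point has $\ip{u_k}x>\frac12$. Fix a good instance and a test $k$.

The columns of $\sum_sA_s=\sum_sW_s-64bU$ have norm at most $67b$. So throughout stage 2, the $k$-th vertex of $Y$ is a best response to every $x$ in the aggregate game. Taking $x=u_k$, where the functions left by earlier tests vanish, shows that the value at the start of stage 2 is at most $134b+3b-64b=73b$. At the end of stage 2 the value is at least
\[
134b-3b+64b\min_{|r|\le1}\bigl(\psi(r)-r\bigr)=83b.
\]
By \eqref{eq:prefix}, the expected payoff collected during stage 2 is at least $8b$. This payoff is at most $16b$, and it is zero unless $k$ is found. Hence $k$ is found with probability at least $1/2$.

Let $\mathcal E$ be the event that at least $m/4$ of the indices $1,\dots,m$ are found. It has probability at least $1/3$ on each good instance. Writing $\mathbb P$ for the joint law of $U$ and the algorithm's run, we conclude that $\mathbb P(\mathcal E)\ge1/4$.

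\emph{Without the signal, discoveries are rare.} Let $\mathbb P_0$ be the corresponding law when $A_s=W_s$ and the tests are unchanged. List the played and queried points in chronological order. There are at most $Q+T$ of them.

Fix a set $J$ of $\lceil m/4\rceil$ indices and a position $\tau_k$ in the list for each $k\in J$. Consider the event that every $k\in J$ is first found at position $\tau_k$. On this event the run coincides with a modified run, in which calls to $\psi(\ip{u_k}\cdot)$ before position $\tau_k$ are answered with zeros, for each $k\in J$.

Condition on all randomness except $(u_k)_{k\in J}$. In the modified run, the point at position $\tau_k$ depends only on those $u_l$, $l\in J$, with $\tau_l<\tau_k$. Successive conditioning therefore bounds the probability of the event by $e^{-n|J|/8}$. A union bound over $J$ and the positions gives, for $C$ large,
\[
\mathbb P_0(\mathcal E)\le2^m\bigl((Q+T)e^{-n/8}\bigr)^{m/4}\le e^{-nm/64}.
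\]
By the data processing inequality,
\begin{equation}\label{eq:kllower}
\mathrm{KL}(\mathbb P\Vert\mathbb P_0)\ge\mathbb P(\mathcal E)\ln\frac1{\mathbb P_0(\mathcal E)}-\ln2\ge\frac{nm}{512}.
\end{equation}

\emph{Each call reveals little.} Condition on $U$ and on the algorithm's coins. The answers to calls with $s>T_0$ are then the same functions of the query under both laws. A call with $s\le T_0$ at $(x,y)$ reveals $A_sy$ and $A_s^\top x$, which are linear measurements of $A_s$.

Orthonormalize the measurements of each $A_s$, in the Frobenius inner product, as they are made. Given the past, a new measurement in a unit direction $E$ has law $\mathcal N(-a\ip UE,1/n)$ under $\mathbb P$ and $\mathcal N(0,1/n)$ under $\mathbb P_0$. The chain rule gives
\[
\mathrm{KL}(\mathbb P\Vert\mathbb P_0)=\frac{na^2}2\,\E\sum_{s\le T_0}\Vert\Pi_sU\Vert_F^2,
\]
where $\Pi_s$ projects onto the span of all measurements of $A_s$.

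Suppose that $\EL_s$ is called $q_s$ times. Let $\Pi^x$ and $\Pi^y$ project onto the spans of the $x$ parts and the $y$ parts of those queries. Both have rank at most $q_s$, so
\[
\Vert\Pi_sU\Vert_F^2=\Vert U\Pi^y\Vert_F^2+\Vert\Pi^xU(I-\Pi^y)\Vert_F^2\le2q_s\Vert U\Vert_{\rm op}^2.
\]
Therefore $\mathrm{KL}(\mathbb P\Vert\mathbb P_0)\le C_0na^2Q$. Comparing this with \eqref{eq:kllower}, and using $a\le128b/T$, proves \eqref{eq:goal}.
\end{proof}

\section{Conclusion}

We studied how many first-order oracle calls the online saddle point problem requires. In fixed dimension, optimal SP-Regret costs a polylogarithmic number of calls per round, even for nonsmooth payoffs and an adaptive adversary. In high dimension it costs $\tilde\Theta(\sqrt T)$ calls per round, and we determined the regret attainable with smaller budgets. The first result came from a general method that maintains the solution of a changing convex-concave sum at the square root of the cost of re-solving it.

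We have not determined the exact dependence on $d$ between the two regimes. Our lower bound is linear in $d$, while our upper bound is a polynomial of high degree. Closing this gap is left open.

\end{document}
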